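# Variable selection in high-dimensional count regression when the outliers are overdispersed counts

Claude

*Autonomous unpublished manuscript*

## Summary

Robust methods for Poisson regression are analysed under arbitrary contamination, but they are often illustrated with outliers that are themselves mixed Poisson counts. We ask how weak a signal can be selected when a fixed fraction $\epsilon<1/2$ of the responses are of this kind, with arbitrary mixing distributions that may depend on the covariates. The usual bias of order $\epsilon$ can then be removed, but only at a logarithmic rate, even if the outliers have the correct mean. For bounded, sufficiently rich designs, the minimum signal strength for exact selection is asymptotically
$$2\arcsin\{\epsilon/(1-\epsilon)\}\,(\mu^*\log n)^{-1/2},$$
where $\mu^*$ is the largest clean mean. This threshold, including its constant, is unaffected by the number $d$ of covariates until $\log d$ reaches $n^{3/4}$. For two-level designs we also determine it beyond that point. The threshold is of order $1/\log n$ for negative binomial responses and does not tend to zero for binomial responses. A penalized quasilikelihood with a bounded, deconvolved score attains the optimal estimation rate at all its stationary points.

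*Some key words*: Contamination neighbourhood; Deconvolution; Minimum signal strength; Overdispersion; Poisson mixture; Robust quasilikelihood.

## 1. Introduction

Resistance to outliers is usually assessed over the neighbourhood of Huber (1964), in which a fraction $\epsilon$ of the data have an arbitrary distribution. Two models at total variation distance at most $\epsilon/(1-\epsilon)$ have intersecting neighbourhoods (Chen et al., 2016). With bounded covariates and means, a regression coefficient smaller than a constant multiple of $\epsilon$ therefore cannot be detected at any sample size. Robust methods for generalized linear models aim to keep the resulting bias under control (Cantoni & Ronchetti, 2001; Awasthi et al., 2022; Valdora & Agostinelli, 2025).

Avella-Medina & Ronchetti (2018) penalized a robust quasilikelihood and obtained an error bound with an additive term $\epsilon$. They observed that this term disappears if the score remains unbiased under contamination, and proposed as an illustration a heavy-tailed Poisson mixture with the correct mean. Their simulated outliers are also Poisson counts, with inflated intensities. Equality of means does not, however, make a bounded score unbiased; see Proposition 1. Their examples thus raise a question: if the outliers are counts with the wrong intensity, can any method remove the term $\epsilon$, and how weak a signal can it select?

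The closest earlier work concerns the empirical null distribution of Efron (2004), or mean-shift contamination. For a Gaussian location parameter, Cai & Jin (2010) obtained optimal rates when the distribution of the shifts is smooth. Kotekal & Gao (2025) obtained them for arbitrary shifts, the rate being $(\log n)^{-1/2}$ at fixed $\epsilon$. Diakonikolas et al. (2026b) treated general location families, with upper and lower bounds on the sample size that agree up to a power. These results use the convolution structure of a location model, which counts do not have. They involve no covariates and do not identify constants. In linear regression, Diakonikolas et al. (2026a) obtained consistency at fixed $\epsilon$ from the tails of the covariates, a mechanism that is absent for bounded designs.

In this paper we answer the question for Poisson, negative binomial and binomial responses. We first determine which frequencies of a mixing distribution, on the variance-stabilizing scale, can be recovered from counts. We then construct a penalized quasilikelihood estimator whose error tends to zero at the optimal rate for every fixed $\epsilon<1/2$. Our main result, Theorem 2, gives the exact minimum signal strength for variable selection and exhibits a phase transition in the dimension. Its lower bound holds even when the outliers have the correct mean. All proofs are in the Appendix.

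## 2. Contamination by mixtures

### 2·1. *The model and its neighbourhoods*

The covariates $x_i=(1,x_{i1},\ldots,x_{id})^{\mathrm T}$ $(i=1,\ldots,n)$ are deterministic, with $|x_{ij}|\le1$, $n\ge2$ and $d\ge1$. The parameter $\beta=(\beta_0,\ldots,\beta_d)^{\mathrm T}$ lies in $\Omega=\{b:\max_i|x_i^{\mathrm T}b|\le B\}$, where $B>0$ is a known constant. Its support is $\mathcal A(\beta)=\{j\ge1:\beta_j\ne0\}$.

A clean response has mean $\exp(x_i^{\mathrm T}\beta)$. It is either Poisson or negative binomial with known size $r>0$; binomial responses are treated in § 4·2. If $v$ is the variance function, we index the family by $u=\int_0^\mu v(t)^{-1/2}\,\mathrm dt$, and write $p_u$, $E_u$ and $\mu(u)$ for the mass function, expectation and mean. By convention $p_{-u}=p_u$, and $p_0$ is the point mass at zero. The table also defines two functions $\Lambda$ and $\omega$, related by $\Lambda\{\omega(N)\}=\log N$.

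| | $v(\mu)$ | $\mu(u)$ | $\Lambda(\sigma)$ | $\omega(N)$ |
|---|---|---|---|---|
| Poisson | $\mu$ | $u^2/4$ | $\sigma^2$ | $(\log N)^{1/2}$ |
| Negative binomial | $\mu+\mu^2/r$ | $r\sinh^2\{u/(2r^{1/2})\}$ | $\pi r^{1/2}\sigma$ | $(\log N)/(\pi r^{1/2})$ |

Let $s(\eta)>0$ be the value of $u$ that corresponds to $\mu=e^\eta$. Its derivative $s'(\eta)=\mu/v(\mu)^{1/2}$ is smooth, positive and increasing. The clean parameters $s_i(\beta)=s(x_i^{\mathrm T}\beta)$ lie in $\mathcal U=[s(-B),s(B)]$.

The mixture neighbourhood of $p_u$ is
$$\mathcal M_\epsilon(u)=\Big\{(1-\epsilon)p_u+\epsilon\int p_w\,G(\mathrm dw):\ G\text{ a probability measure on }[0,\infty)\Big\},$$
and $\mathcal M^0_\epsilon(u)$ consists of its members with mean $\mu(u)$. Our model is
$$y_1,\ldots,y_n\text{ independent},\qquad y_i\sim f_i\in\mathcal M_\epsilon\{s_i(\beta)\}.\tag{1}$$
The mixing distribution may change arbitrarily with $i$ and need have no moments. Thus (1) covers excess zeros, inflated intensities and heavy-tailed overdispersion.

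**Proposition 1.** *Let $u>0$ and $\epsilon>0$. A bounded function that has expectation zero under every member of $\mathcal M_\epsilon^0(u)$ is identically zero.*

In particular, the score of Cantoni & Ronchetti (2001) is biased under some Poisson mixtures with the correct mean.

### 2·2. *Frequencies that can be recovered from counts*

Throughout, $K$ denotes a positive constant that may change between occurrences. It may depend on the fixed parameters of a statement, but not on $n$, $d$, $\sigma$, the sparsity or the mixing distributions.

**Lemma 1.** *For every $\xi\ge0$ there is a function $C_\xi(y)$, polynomial in $\xi$ for each $y$, such that*
$$E_u\{C_\xi(Y)\}=\cos(\xi u)\quad(u\ge0),\qquad \sup_y|C_\xi(y)|\le K(1+\xi)e^{\Lambda(\xi)/2}.$$

In the Poisson case $C_\xi(y)=H_{2y}(\xi)/H_{2y}(0)$, where $H_j$ is the Hermite polynomial for the weight $e^{-x^2}$. The bound is uniform in $y$, so it is unaffected by the tails of $G$. It shows that $N$ observations reveal frequencies up to about $\omega(N)$.

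The next lemma is a converse. For $0<\epsilon<1/2$ put
$$a_\epsilon=\arcsin\{\epsilon/(1-\epsilon)\}.$$

**Lemma 2.** *Fix $0<a<a_\epsilon$. For large $\sigma$ and all $u_0,u_1\in\mathcal U$ with $|u_1-u_0|\le2a/\sigma$, there exist $f_l\in\mathcal M_\epsilon(u_l)$ $(l=0,1)$ such that:*

(a) *the mean of $f_l$ is at most $\mu(u_l)$;*

(b) *both Kullback–Leibler divergences between $f_0$ and $f_1$ are at most $\exp[-\{1-o(1)\}\Lambda(\sigma)]$ as $\sigma\to\infty$, uniformly in $u_0$ and $u_1$.*

The proof starts from the interpolation formula behind Bernstein's inequality for functions of exponential type (Boas, 1954, Ch. 11). At a complex value of $u$, the modulus of $p_u$ is proportional to another member of the same family. The interpolation error is therefore dominated by a mixture, which can be included in the contamination. Complex-analytic methods were used for other functionals of count mixtures by Polyanskiy & Wu (2019).

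## 3. Estimation and variable selection

### 3·1. *A deconvolved quasilikelihood*

If the latent intensities were observed, the clean ones would lie exactly on the regression surface. A Huber-type loss with a small threshold $1/\sigma$ would then have bias of order $\epsilon/\sigma$. We estimate the score of such a loss without bias. This is the corrected-score idea of Stefanski (1989), which Wang et al. (2012) applied to a smoothed quantile loss with errors in the covariates.

Let
$$\psi(t)=\frac2\pi\int_0^1(1-w)\frac{\sin(wt)}{w}\,\mathrm dw,\qquad\text{so that}\quad\psi'(t)=\frac{2(1-\cos t)}{\pi t^2}.$$
This function is odd and increases from $-1$ to $1$. For $\sigma\ge1$ define
$$\Psi_\sigma(y,s)=\frac4\pi\int_0^\sigma\Big(1-\frac\xi\sigma\Big)\{\cos(\xi s)-C_\xi(y)\}\frac{\sin(\xi s)}{\xi}\,\mathrm d\xi .$$
Lemma 1 and the product formula for sines and cosines give
$$E_u\{\Psi_\sigma(Y,s)\}=\psi\{\sigma(u-s)\}+\psi(2\sigma s)-\psi\{\sigma(u+s)\}.\tag{2}$$
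The score is bounded in $y$, and it is Fisher consistent because (2) vanishes at $u=s$. We minimize over $b\in\Omega$ the criterion
$$\rho_n(b)+\lambda\|b\|_1,\qquad \rho_n(b)=-\frac1n\sum_{i=1}^n\int_{s(0)}^{s_i(b)}\Psi_\sigma(y_i,t)\,\mathrm dt.\tag{3}$$

Since (3) is not convex, we study all its stationary points, as in Loh & Wainwright (2015). These are the $\hat\beta\in\Omega$ such that
$$\nabla\rho_n(\hat\beta)^{\mathrm T}(b-\hat\beta)+\lambda(\|b\|_1-\|\hat\beta\|_1)\ge0\quad(b\in\Omega).\tag{4}$$
A global minimizer exists, and every local minimizer satisfies (4).

### 3·2. *Error bounds in high dimensions*

Write $\ell_n=\{\log(nd)/n\}^{1/2}$ and $A_\sigma=\sigma^2e^{\Lambda(\sigma)/2}$.

*Condition* 1. There are constants $\kappa_1,\kappa_2>0$ such that $n^{-1}\sum_i|x_i^{\mathrm T}\delta|\ge\kappa_1\|\delta\|_2-\kappa_2\ell_n\|\delta\|_1$ for all $\delta\in\mathbb R^{d+1}$.

This is a restricted eigenvalue condition. By the argument leading to (A6) below, it holds with probability tending to one for independent rows satisfying $E|x_i^{\mathrm T}\delta|\ge\kappa_1\|\delta\|_2$.

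The next theorem also allows a fraction $\epsilon'$ of entirely arbitrary responses.

**Theorem 1.** *Assume Condition 1 and fix $\bar\epsilon<1/2$. There are positive constants $K_0,K_1,\sigma_0,c_0$, depending only on $\bar\epsilon,B,\kappa_1,\kappa_2$ and the family, with the following property. Let $\beta\in\Omega$, $|\mathcal A(\beta)|\le k$, $k\ge1$ and $0\le\epsilon\le\bar\epsilon$. Let the $y_i$ be independent, with distributions within total variation distance $\epsilon'$ of $\mathcal M_\epsilon\{s_i(\beta)\}$. If*
$$\sigma\ge\sigma_0,\qquad\lambda\ge K_0A_\sigma\ell_n,\qquad\nu=\lambda k^{1/2}+A_\sigma\epsilon'\le c_0,$$
*then, with probability at least $1-1/n$, every stationary point of (3) satisfies*
$$\|\hat\beta-\beta\|_2\le K_1(\epsilon+\nu)/\sigma .$$

With $\sigma$ fixed and $\lambda=K_0A_\sigma\ell_n$, the bound has the familiar order $k^{1/2}\ell_n+\epsilon+\epsilon'$. Letting $\sigma$ grow removes the term $\epsilon$.

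**Corollary 1.** *Fix $\epsilon\in(0,1/2)$ and $c\in(0,1)$. Assume (1), Condition 1, $|\mathcal A(\beta)|\le k$ with $k\ge1$, and $k\log(nd)\le n^{1-c}$. Then the following hold:*

(a) *with $\sigma=\omega(n^{c/2})$ and $\lambda=K_0A_\sigma\ell_n$, all stationary points satisfy $\|\hat\beta-\beta\|_2=O_p\{\epsilon/\omega(n)\}$, uniformly over the model;*

(b) *no estimator has error $o_p\{\epsilon/\omega(n)\}$ uniformly, even if $f_i\in\mathcal M_\epsilon^0\{s_i(\beta)\}$ for all $i$.*

The tuning in (a) uses $\bar\epsilon$ and $c$, but not the values of $\epsilon$ and $k$. Thresholding $\hat\beta$ recovers the support whenever the nonzero slopes exceed a large multiple of $\epsilon/\omega(n)$ in absolute value.

### 3·3. *The exact minimum signal strength*

We now identify the best possible multiple. Fix $\epsilon\in(0,1/2)$, and suppose that
$$\log(nd)=n^{\alpha+o(1)}\ \text{ for some }\alpha\in[0,1),\qquad 1\le k\le d,\qquad k=o(\log n).\tag{5}$$

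*Condition* 2. For every $\gamma>0$ the following holds for all large $n$. Given any set $S\subset\{1,\ldots,d\}$ with $|S|\le2k$ and any signs $e_j$ $(j\in S)$, the first and second halves of the sample each contain more than $n^{1-\gamma}$ rows with $e_jx_{ij}\ge1-\gamma$ for all $j\in S$.

Condition 2 says that low-dimensional projections of the design visit every corner of the cube. Under (5) it holds with probability tending to one if the entries are independent and uniform on $[-1,1]$ or on $\{-1,1\}$. Indeed, each corner has probability $n^{-o(1)}$ and there are at most $\exp\{n^{\alpha+o(1)}\}$ corners, so Chernoff's bound applies.

Let $\eta^*(b)=b_0+\sum_{j\ge1}|b_j|$ be the largest linear predictor on the cube, and put $J(b)=s'\{\eta^*(b)\}$. Define
$$\tau_n=a_\epsilon\max\Big\{\frac{2}{\omega(n)},\ \frac1{\omega(n^{1-\alpha})}\Big\},\tag{6}$$
$$\Theta_n(t)=\{b:\ \|b\|_1\le B,\ |\mathcal A(b)|\le k,\ J(b)|b_j|\ge t\tau_n\text{ for all }j\in\mathcal A(b)\}.$$
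The first term attains the maximum in (6) exactly when $\alpha\le\alpha_c$, where $\alpha_c=3/4$ for Poisson responses and $\alpha_c=1/2$ for negative binomial responses. In the Poisson case the restriction $k=o(\log n)$ loses nothing, since the other two constraints in $\Theta_n(t)$ already force $|\mathcal A(b)|=O\{(\log n)^{1/2}\}$.

**Theorem 2.** *Assume (1) and (5). The suprema below are over $\beta\in\Theta_n(t)$ and $f_1,\ldots,f_n$.*

(a) *If $t>1$ and Condition 2 holds, there is a selector $\hat{\mathcal A}$ with $\sup\mathrm{pr}\{\hat{\mathcal A}\ne\mathcal A(\beta)\}\to0$.*

(b) *Let $0<t<1$, and suppose either that $\alpha\le\alpha_c$ or that all $x_{ij}\in\{-1,1\}$. Then every selector has $\liminf_n\sup\mathrm{pr}\{\hat{\mathcal A}\ne\mathcal A(\beta)\}\ge1/2$. This remains true if each $f_i$ is restricted to $\mathcal M_\epsilon^0\{s_i(\beta)\}$.*

The two terms in (6) correspond to two tasks. Deciding whether a given variable belongs to the model is a single test. It can use frequencies up to $\omega(n)$, and the competing linear predictors differ by at most $|\beta_j|$. Deciding which of $d$ variables belongs to the model permits only frequencies up to $\omega(n/\log d)$, but exchanging two variables moves the predictor by up to $2|\beta_j|$. The second task is harder only when multiplicity has halved the available frequency.

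The lower bound is proved near any fixed vector $\beta^\circ$ with $\|\beta^\circ\|_1<B$ and fewer than $k$ nonzero slopes, so the factor $J(\beta)$ is locally exact. For $\alpha<1/2$, the range of the oracle theorems of Avella-Medina & Ronchetti (2018), the threshold is sharp for every design satisfying Condition 2. Part (b) also shows that no method selects polynomially small signals uniformly over mixtures with the correct mean.

For $\alpha>\alpha_c$ and designs with more than two levels, our upper bound is $\tau_n$ and our lower bound is $2a_\epsilon/\omega(n)$, so only the order is determined. The selector in (a) is an exhaustive search that uses $\epsilon$, $k$, $\alpha$ and $t$. We do not claim that thresholding a minimizer of (3) attains the sharp constant.

## 4. Examples

### 4·1. *Poisson and negative binomial responses*

Write $\mu^*=\exp\{\eta^*(\beta)\}$. Under the conditions of both parts of Theorem 2, the critical value of $\min_{j\in\mathcal A(\beta)}|\beta_j|$ is
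$$\frac{a_\epsilon\max\{2,(1-\alpha)^{-1/2}\}}{(\mu^*\log n)^{1/2}}\quad\text{(Poisson)},\qquad \frac{\pi a_\epsilon(1+r/\mu^*)^{1/2}\max\{2,(1-\alpha)^{-1}\}}{\log n}\quad\text{(negative binomial)}.$$
For Poisson responses with $\epsilon=0{\cdot}05$ and $\alpha\le3/4$, it is about $0{\cdot}105(\mu^*\log n)^{-1/2}$.

The negative binomial family has the larger variance but the faster rate, because the cost $\Lambda$ of recovering a high frequency is linear rather than quadratic. These are limits on a logarithmic scale, and we make no claim about their accuracy in small samples.

### 4·2. *Binomial responses*

For binomial responses with $r$ trials, let $p_u$ have success probability $\sin^2\{u/(2r^{1/2})\}$, so that $u$ is again variance-stabilizing. Define $\mathcal M_\epsilon(u)$ as before.

**Proposition 2.** *In the binomial family, $\mathcal M_\epsilon(u_0)$ and $\mathcal M_\epsilon(u_1)$ intersect whenever $|u_1-u_0|\le2a_\epsilon r^{-1/2}$.*

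Thus, in logistic regression with a fixed number of trials, slopes below a positive constant remain undetectable. Among the three count families, the minimum signal has order $1$, $(\log n)^{-1/2}$ or $(\log n)^{-1}$ according as the variance function is strictly concave, linear or strictly convex.

## Appendix

### A·1. *Proof of Proposition 1*

Let $H(m)$ be the expectation of the function under the member of the family with mean $m$, and put $\mu=\mu(u)$. Then $H(\mu)=0$. Two-point mixing distributions with mean $\mu$ give
$$(m_2-\mu)H(m_1)+(\mu-m_1)H(m_2)=0\quad(m_1<\mu<m_2).$$
Since $H$ is bounded, letting $m_2\to\infty$ shows that $H=0$ on $(0,\mu)$. Both families are power series families, so the function vanishes. ∎

### A·2. *Proof of Lemma 1*

In the Poisson case define $C_\xi$ by
$$e^\mu\cos(2\xi\mu^{1/2})=\sum_{y\ge0}C_\xi(y)\mu^y/y!.$$
The left-hand side is entire, which gives unbiasedness, and $C_\xi(0)=1$. For $y\ge1$ apply Cauchy's estimate on $|\mu|=y$. With $w=2y^{1/2}\sin(\phi/2)$,
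$$|C_\xi(y)|\le\frac{y!}{\pi y^y}\int_0^\pi e^{y\cos\phi+\xi w}\,\mathrm d\phi=\frac{y!\,e^{y+\xi^2/2}}{\pi y^y}\int_0^\pi e^{-(w-\xi)^2/2}\,\mathrm d\phi .$$
Since $(w-\xi)^2\ge(2y^{1/2}\phi/\pi-\xi)_+^2$, the last integral is at most $K(1+\xi)y^{-1/2}$. Stirling's formula gives the bound.

In the negative binomial case $p_u(y)=N_y\theta^y(1-\theta)^r$, where $N_y=\Gamma(y+r)/\{\Gamma(r)y!\}$ and $u=2r^{1/2}\operatorname{artanh}\theta^{1/2}$. Define $C_\xi$ by
$$F(\theta)=(1-\theta)^{-r}\cos(\xi u)=\sum_{y\ge0}N_yC_\xi(y)\theta^y.$$
The function $F$ is analytic for $|\theta|<1$ because the cosine is even. This gives unbiasedness, and again $C_\xi(0)=1$.

On the disc $|\operatorname{Im}u|<\pi r^{1/2}/2$, so $|\cos(\xi u)|$ and $|\sin(\xi u)|$ are at most $e^{\Lambda(\xi)/2}$. Also $\mathrm du/\mathrm d\theta=r^{1/2}\theta^{-1/2}(1-\theta)^{-1}$. Hence
$$|F'(\theta)|\le K(1+\xi)e^{\Lambda(\xi)/2}|1-\theta|^{-r-1}\quad(1/2\le|\theta|<1).$$
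For $y\ge1$ take $\theta=\rho e^{\mathrm i\phi}$, with $\rho=y/(y+1)$ and $|\phi|\le\pi$. Then $|1-\theta|\ge(y^{-1}+|\phi|)/K$ and $\rho^{1-y}\le e$. Cauchy's estimate for $F'$ gives $yN_y|C_\xi(y)|\le K(1+\xi)e^{\Lambda(\xi)/2}y^r$. The bound follows from $yN_y\ge y^r/K$.

In both cases, expanding the cosine shows that $C_\xi(y)$ is a polynomial in $\xi$. ∎

### A·3. *Proofs of Lemma 2 and Proposition 2*

The case $u_0=u_1$ is trivial. Otherwise write $u_0=\bar u-\delta$ and $u_1=\bar u+\delta$, where we may take $\delta>0$.

*An interpolation identity.* Suppose that $\sigma\delta<\pi/2$. For $j\in\mathbb Z$ put
$$z_j=\frac{(j+1/2)\pi}{\sigma},\qquad m_j=\frac{2\delta\cos(\sigma\delta)}{\sigma(z_j^2-\delta^2)}>0 .$$
Let $H$ be analytic near, and bounded on, the strip $|\operatorname{Im}z|\le T$, whose positively oriented boundary is denoted by $\Gamma_T$. Then
$$H(\delta)-H(-\delta)-\sum_j(-1)^jm_jH(z_j)=\frac{\delta\cos(\sigma\delta)}{\pi\mathrm i}\int_{\Gamma_T}\frac{H(z)\,\mathrm dz}{(z^2-\delta^2)\cos(\sigma z)}.\tag{A1}$$
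To see this, apply the residue theorem on rectangles with vertical sides $\operatorname{Re}z=\pm M\pi/\sigma$, on which $|\cos(\sigma z)|\ge1$, and let the integer $M$ tend to infinity.

On $\Gamma_T$ we have $|\cos(\sigma z)|\ge\sinh(\sigma T)$ and $|z^2-\delta^2|\ge T^2$. The Cauchy–Schwarz inequality gives $\int_{\Gamma_T}|z^2-\delta^2|^{-1}|\mathrm dz|\le2\pi/T$. Therefore the right-hand side of (A1) vanishes for entire $H$ with $|H(z)|\le e^{\sigma|\operatorname{Im}z|}$, as is seen by letting $T\to\infty$.

Taking $H(z)=\sin(\sigma z)$ gives $\sum_jm_j=2\sin(\sigma\delta)$. The map $j\mapsto-1-j$ reverses both the parity of $j$ and the sign of $z_j$, so
$$\sum_{j\ \mathrm{odd}}m_j=\sum_{j\ \mathrm{even}}m_j=\sin(\sigma\delta).\tag{A2}$$

*Proof of Proposition 2.* Take $\sigma=r^{1/2}$ and $H(z)=p_{\bar u+z}(y)$. With $w=(\bar u+z)/(2r^{1/2})$,
$$|H(z)|\le(|\sin w|^2+|\cos w|^2)^r=\cosh^r(2\operatorname{Im}w)\le e^{\sigma|\operatorname{Im}z|}.$$
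Hence
$$p_{u_1}+\sum_{j\ \mathrm{odd}}m_jp_{\bar u+z_j}=p_{u_0}+\sum_{j\ \mathrm{even}}m_jp_{\bar u+z_j}.$$
Multiply by $1-\epsilon$ and add $\{\epsilon-(1-\epsilon)\sin(\sigma\delta)\}p_0$, whose coefficient is nonnegative. By (A2), the result belongs to both neighbourhoods. ∎

*Proof of Lemma 2.* We first show that, for complex $z$,
$$|p_z(y)|=D(\operatorname{Im}z)\,p_{u(z)}(y)\quad(y=0,1,\ldots)\tag{A3}$$
for some real $u(z)$. In the Poisson case this holds with $u(z)=|z|$ and $D(T)=e^{T^2/2}$.

In the negative binomial case $p_z(y)=N_y\tanh^{2y}(w)\cosh^{-2r}(w)$ with $w=z/(2r^{1/2})$. This is analytic for $|\operatorname{Im}z|<\pi r^{1/2}/2$. The identity $|\cosh w|^2-|\sinh w|^2=\cos(2\operatorname{Im}w)$ gives (A3) with $D(T)=\cos^{-r}(T/r^{1/2})$. Here $p_{u(z)}$ has parameter $\theta=|\tanh w|^2$ and mean $r|\sinh w|^2/\cos(2\operatorname{Im}w)$.

Take $T=\sigma$ in the Poisson case. In the negative binomial case take $T=\pi r^{1/2}(1-1/\sigma)/2$, so that $D(T)\le\sigma^r$. Apply (A1) to
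$$H(z)=p_{\bar u+z}(y)\exp\{(\delta^2-z^2)/T\},$$
and put $m_j'=m_j\exp\{(\delta^2-z_j^2)/T\}\le m_j$. The left-hand side of (A1) is $g_1(y)-g_0(y)$, where
$$g_1=p_{u_1}+\sum_{j\ \mathrm{odd}}m_j'p_{\bar u+z_j},\qquad g_0=p_{u_0}+\sum_{j\ \mathrm{even}}m_j'p_{\bar u+z_j}.$$
By symmetry and (A2), the two sums have the same mass $W\le\sin a$. Bounding the right-hand side by means of (A3) gives $|g_1-g_0|\le Rq$, where
$$R=Ke^{T-\sigma T}D(T)\le e^{-\{1/2-o(1)\}\Lambda(\sigma)},\qquad q=(\pi T)^{-1/2}\int_{\mathbb R}p_{u(\bar u+x+\mathrm iT)}\,e^{-x^2/T}\,\mathrm dx .$$
The mass function $q$ is a mixture of members of the family. Define
$$f_l=(1-\epsilon)g_l+\sigma^{-3}q+\zeta p_0,\qquad\zeta=\epsilon-(1-\epsilon)W-\sigma^{-3}.$$
Since $a<a_\epsilon$, the weight $\zeta$ is bounded away from zero for large $\sigma$. Thus $f_l\in\mathcal M_\epsilon(u_l)$. Each Kullback–Leibler divergence is at most the corresponding chi-squared divergence, which is at most
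$$\sum_y\frac{R^2q(y)^2}{\sigma^{-3}q(y)}=\sigma^3R^2.$$
This proves (b).

For (a), the formulae following (A3) show that $q$ has mean $O(\sigma^2)$. Next, $m_j\le K(\sigma z_j)^{-2}$. In both families $|\mu(\bar u+z)-\mu(\bar u)|$ is at most $K|z|$ for $|z|\le1$, and at most $Kz^2e^{z^2/(2T)}$ otherwise. Consequently
$$\sum_jm_j'|\mu(\bar u+z_j)-\mu(\bar u)|\le K\sigma^{-1}(\log\sigma+T^{1/2})\to0 .$$
The mean of $f_l$ is therefore $(1-\zeta)\mu(\bar u)+o(1)$, which is eventually smaller than $\mu(u_l)$. ∎

### A·4. *Proofs of Theorem 1 and Corollary 1(a)*

*The score.* By Lemma 1, $|\Psi_\sigma|$ and $|\partial\Psi_\sigma/\partial s|$ are at most $KA_\sigma$ for all $y$ and all $s\in\mathcal U$. For $t>0$ we have $\psi'(t)\le4/(\pi t^2)$ and $\psi(t)\ge\min(t,1)/K$.

For $u\ge0$ and $s\in\mathcal U$, the arguments of the last two terms of (2) are at least $\sigma s(-B)$. Their difference is therefore at most $K\sigma^{-1}\min(1,\sigma|u-s|)$ in absolute value. It follows that
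$$E_u\{\Psi_\sigma(Y,s)\}=\psi\{\sigma(u-s)\}\{1+e(u,s)\},\qquad|e(u,s)|\le K_2/\sigma,\tag{A4}$$
for a constant $K_2$.

Put $\eta_i=x_i^{\mathrm T}\beta$. For $|\eta_i+t|\le B$ define
$$g_i(y,t)=-t\,s'(\eta_i+t)\,\Psi_\sigma\{y,s(\eta_i+t)\}.$$
Then $\nabla\rho_n(\beta+\Delta)^{\mathrm T}\Delta=n^{-1}\sum_ig_i(y_i,x_i^{\mathrm T}\Delta)$ whenever $\beta+\Delta\in\Omega$.

*The expectation.* Let $w=\sigma|t|$, $c_1=s'(-B)$ and $\varphi(w)=w^2/(1+w)$. The function $\varphi$ is convex. We claim that
$$\sigma E\{g_i(y_i,t)\}\ge\varphi(w)/K-K(\epsilon+\nu)^2.\tag{A5}$$
By (A4) and the bound on $|\Psi_\sigma|$, the left-hand side is at least
$$w\,s'(\eta_i+t)(1-\epsilon)(1-K_2/\sigma)\{\psi(c_1w)-\theta\},\qquad\theta=\frac{\epsilon(1+K_2/\sigma)+K\nu}{(1-\epsilon)(1-K_2/\sigma)}.$$
Since $\bar\epsilon<1/2$, taking $\sigma_0$ large and $c_0$ small ensures that $\theta\le\bar\theta$ for a constant $\bar\theta\in(0,1)$. Also $\theta\le K(\epsilon+\nu)$.

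If $\psi(c_1w)\ge\theta\bar\theta^{-1/2}$, then
$$\psi(c_1w)-\theta\ge(1-\bar\theta^{1/2})\psi(c_1w)\ge\min(w,1)/K,$$
which gives (A5). Otherwise $\psi(c_1w)<\bar\theta^{1/2}$, so $w\le K$ and hence $w\le K\psi(c_1w)\le K(\epsilon+\nu)$. Both $w\theta$ and $\varphi(w)$ are then at most $K(\epsilon+\nu)^2$, and (A5) holds again.

*The fluctuation.* Write
$$Z(\Delta)=n^{-1}\sum_i\big[g_i(y_i,x_i^{\mathrm T}\Delta)-E\{g_i(y_i,x_i^{\mathrm T}\Delta)\}\big].$$
Each $g_i(y,\cdot)$ vanishes at zero, is bounded by $L=KA_\sigma$ and is $L$-Lipschitz. Extend it by constants to the real line.

We use the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12). It states that $E\sup_t|\sum_i\varepsilon_i\phi_i(t_i)|\le2LE\sup_t|\sum_i\varepsilon_it_i|$, where $t$ ranges over a bounded set, the $\varepsilon_i$ are independent random signs, and the $\phi_i$ are $L$-Lipschitz and vanish at zero. Together with symmetrization it gives
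$$E\sup_{\|\Delta\|_1\le R}|Z(\Delta)|\le4LR\,E\Big\|n^{-1}\sum_i\varepsilon_ix_i\Big\|_\infty\le KLR\ell_n.$$
Changing one response changes the supremum by at most $2LR/n$. By the bounded differences inequality, with probability at least $1-n^{-4}$,
$$\sup_{\|\Delta\|_1\le R}|Z(\Delta)|\le KLR\ell_n.\tag{A6}$$

Apply (A6) with $R=2^j/n$ for $1\le j\le\lceil\log_2n^{3/2}\rceil$, and use $|Z|\le2L$ when $\|\Delta\|_1>n^{1/2}$. If $K_0\ge1$ is large enough, then with probability at least $1-1/n$,
$$|Z(\Delta)|\le\lambda\|\Delta\|_1/2\quad\text{whenever }\|\Delta\|_1\ge1/n.\tag{A7}$$

*Conclusion.* Work on the event (A7), and let $\Delta=\hat\beta-\beta$. If $\|\Delta\|_1<1/n$, the result follows from $\nu/\sigma\ge\ell_n\ge1/n$. Otherwise, (4) with $b=\beta$ gives
$$\nabla\rho_n(\hat\beta)^{\mathrm T}\Delta\le\lambda(\|\beta\|_1-\|\hat\beta\|_1)\le2\lambda(k+1)^{1/2}\|\Delta\|_2-\lambda\|\Delta\|_1 .$$
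Put $V=\sigma\|\Delta\|_2$ and $W=\sigma n^{-1}\sum_i|x_i^{\mathrm T}\Delta|$. By (A5), (A7) and Jensen's inequality,
$$\varphi(W)+\sigma\lambda\|\Delta\|_1\le K\{(\epsilon+\nu)^2+\nu V\}.$$
Now $W\le\varphi(W)+\varphi(W)^{1/2}$, and Condition 1 gives $\kappa_1V\le W+\kappa_2\sigma\lambda\|\Delta\|_1$. Hence
$$V\le K\{\epsilon+\nu+\nu V+(\nu V)^{1/2}\}.$$
For small $c_0$ this implies $V\le K_1(\epsilon+\nu)$, which proves Theorem 1.

In Corollary 1(a), $\nu\le n^{-c/4+o(1)}$ and $\sigma$ is a constant multiple of $\omega(n)$, so the assertion follows. ∎

### A·5. *Proof of Theorem 2(a)*

We construct confidence sets from pairwise comparisons, in the manner of Yatracos (1985). Each comparison uses frequencies suited to the pair, as in Diakonikolas et al. (2026b), but here the frequency also varies with the observation.

**Lemma A1.** *Fix $\alpha\in[0,1)$ and $t_1>1$. There is $c>0$ such that the following holds for all large $n$. For every finite $\mathcal B\subset\Omega$ with $|\mathcal B|\le\exp(n^{\alpha+c})$, there is a data-dependent set $\mathcal C\subset\mathcal B$ such that:*

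(a) *under (1), any given $b\in\mathcal B$ with $\|b-\beta\|_1\le n^{-1/2}$ belongs to $\mathcal C$ with probability at least $1-1/n$;*

(b) *whatever the data, any $b,b'\in\mathcal C$ satisfy $|s_i(b)-s_i(b')|\le2t_1a_\epsilon/\omega(n^{1-\alpha})$ for all but at most $n^{1-c/2}$ indices $i$.*

*Proof.* Choose $a_\epsilon<a'<a<\min(t_1a_\epsilon,\pi/2)$. Then choose $0<c<(1-\alpha)/4$ so small that $\sigma=\omega(n^{1-\alpha-4c})$ satisfies $a/\sigma\le t_1a_\epsilon/\omega(n^{1-\alpha})$.

Let $u,u'\in\mathcal U$ have midpoint $\bar u$ and half-distance $\delta\ge a/\sigma$. We claim that, for large $n$, there is a function $U(y)$ whose expectation $h(w)=E_w\{U(Y)\}$ is $K\sigma$-Lipschitz and for which
$$\sup_y|U(y)|\le KA_\sigma,\qquad\sup_{w\ge0}|h(w)|\le1,\qquad h(u')-h(u)\ge2\sin a'.\tag{A8}$$
Fix $M$ with $\psi(M)>\sin a'$.

If $\sigma\delta\le M$, choose $\xi\in[a/\delta-\pi/\bar u,\ a/\delta]$ with $|\sin(\xi\bar u)|=1$. For large $n$ we have $0<\xi\le\sigma$ and $\xi\delta=a-O(1/\sigma)$. Since $|\cos(\xi u')-\cos(\xi u)|=2\sin(\xi\delta)$, one of $\pm C_\xi$ satisfies (A8).

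If $\sigma\delta>M$, then by (2) and (A4) one of $\pm\Psi_\sigma(\cdot,\bar u)/(1+K_2/\sigma)$ satisfies (A8). This proves the claim.

For each pair $b,b'\in\mathcal B$, let $\mathcal I=\{i:|s_i(b)-s_i(b')|\ge2a/\sigma\}$. For $i\in\mathcal I$, take $U_i$ and $h_i$ from (A8) with $u=s_i(b)$ and $u'=s_i(b')$. Let $\mathcal C$ consist of those $b''\in\mathcal B$ such that, for every pair,
$$\Big|\sum_{i\in\mathcal I}\big[U_i(y_i)-(1-\epsilon)h_i\{s_i(b'')\}\big]\Big|\le\epsilon|\mathcal I|+n^{1-c}.\tag{A9}$$

Under (1), $|E\{U_i(y_i)\}-(1-\epsilon)h_i\{s_i(\beta)\}|\le\epsilon$. Replacing $\beta$ by a vector within $\ell_1$-distance $n^{-1/2}$ changes the sum in (A9) by at most $K\sigma n^{1/2}\le n^{1-c}/2$. By Hoeffding's inequality, $\sum_{i\in\mathcal I}U_i(y_i)$ differs from its expectation by more than $n^{1-c}/2$ with probability at most
$$2\exp\{-n^{1-2c}/(KA_\sigma^2)\}=2\exp\{-n^{\alpha+2c}/(K\sigma^4)\}.$$
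A union bound over the pairs proves (a).

If $b,b'\in\mathcal C$, apply (A9) for this pair with $b''=b$ and with $b''=b'$, and subtract. This gives
$$\{(1-\epsilon)\sin a'-\epsilon\}|\mathcal I|\le n^{1-c}.$$
The constant in braces is positive, which proves (b). ∎

The next lemma converts closeness of the fitted values into closeness of the supports.

**Lemma A2.** *Assume Condition 2, fix $c>0$ and $t_2>0$, and let $\varrho_n\to0$. Suppose that $b,b'\in\Theta_n(t_2)$ satisfy $|s_i(b)-s_i(b')|\le\varrho_n$ for all but at most $n^{1-c}$ rows in one half of the sample. Then the symmetric difference $\mathcal D$ of their supports satisfies*
$$|\mathcal D|\,t_2\tau_n\le\{1+o(1)\}\varrho_n,$$
*uniformly in $b$ and $b'$.*

*Proof.* Fix $0<\gamma<\min(c,1/2)$, and put $\Delta=b-b'$ and $S=\mathcal A(b)\cup\mathcal A(b')$. For each choice of signs on $S$, Condition 2 provides a nonexceptional row within $\gamma$ of that corner.

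First choose the signs so that all terms of $x^{\mathrm T}\Delta$, including the intercept, have the same sign. Then $(1-\gamma)\|\Delta\|_1\le\varrho_n/s'(-B)$, so $\|\Delta\|_1\le K\varrho_n$. In particular $J(b')/J(b)=1+O(\varrho_n)$.

Next take rows $x^+$ and $x^-$ for the signs $\operatorname{sign}(b_j)$ on $S\setminus\mathcal D$ and $\pm\operatorname{sign}(\Delta_j)$ on $\mathcal D$. Since $|b_j|\le|\Delta_j|$ on $\mathcal D$, the predictors of $b$ and $b'$ at these rows are at least $\eta^*(b)-\gamma B-3\|\Delta\|_1$. The mean value theorem gives
$$J(b)|(x^\pm)^{\mathrm T}\Delta|\le\{1+K(\gamma+\varrho_n)\}\varrho_n.$$
On the other hand,
$$(x^+-x^-)^{\mathrm T}\Delta\ge2(1-\gamma)\sum_{j\in\mathcal D}|\Delta_j|-\gamma\|\Delta\|_1.$$
Hence $J(b)\sum_{j\in\mathcal D}|\Delta_j|\le\{1+K(\gamma+\varrho_n)\}\varrho_n$.

For $j\in\mathcal D$, the number $|\Delta_j|$ is the absolute value of a nonzero slope of $b$ or of $b'$. Thus $J(b)|\Delta_j|\ge\{1-O(\varrho_n)\}t_2\tau_n$. Since $\gamma$ is arbitrarily small, the lemma follows. ∎

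The selector screens on one half of the sample and decides on the other, a device used by Wasserman & Roeder (2009). Fix $1<t_1<t_2<t$, and let $\mathcal B$ be the set of points of $\Theta_n(t_2)$ whose coordinates are multiples of $1/n$. Then $\log|\mathcal B|\le Kk\log(nd)=n^{\alpha+o(1)}$.

Rounding $\beta\in\Theta_n(t)$ towards zero gives a vector $\beta^*$ with $\|\beta^*-\beta\|_1\le(k+1)/n$. For large $n$ it belongs to $\mathcal B$ and has the same support as $\beta$.

Apply Lemma A1 to $\mathcal B$ and the first half of the sample, obtaining $\mathcal C_1$. By (6), any two members satisfy the hypothesis of Lemma A2 with $\varrho_n\le\{2t_1+o(1)\}\tau_n$. Their supports therefore differ in at most one index. Three distinct sets cannot differ pairwise in exactly one index, so $\mathcal C_1$ contains at most two supports. Whatever the data,
$$|\mathcal C_1|\le2(2Bn+1)^{k+1}=\exp\{n^{o(1)}\}.$$

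Condition on the first half. Apply Lemma A1, now with $\alpha=0$, to $\mathcal C_1$ and the second half, obtaining $\mathcal C_2$. This time (6) gives $\varrho_n\le\{t_1+o(1)\}\tau_n$. By Lemma A2, all members of $\mathcal C_2$ have the same support.

Let $\hat{\mathcal A}$ be this support, or the empty set if $\mathcal C_2$ is empty. With probability $1-O(1/n)$, uniformly, $\beta^*\in\mathcal C_2$, and then $\hat{\mathcal A}=\mathcal A(\beta)$. ∎

### A·6. *Proofs of Theorem 2(b) and Corollary 1(b)*

Fix $\beta^\circ$, not depending on $n$ apart from added zeros, with $\|\beta^\circ\|_1<B$ and fewer than $k$ nonzero slopes. For example, take $\beta^\circ=0$. Given $\varrho_n\to0$, let $h>0$ solve
$$h\,s'\{\eta^*(\beta^\circ)+h\}=\varrho_n.$$
For $j\ge1$ outside $\mathcal A(\beta^\circ)$, let $\beta^{(j)}$ be $\beta^\circ$ with its $j$th coordinate set to $h$. If $\varrho_n=t\tau_n$, then $\beta^\circ$ and all the $\beta^{(j)}$ belong to $\Theta_n(t)$ for large $n$.

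*Two hypotheses.* Let $\varrho_n=2ta_\epsilon/\omega(n)$. Since $s'$ is increasing, $|s_i(\beta^{(j)})-s_i(\beta^\circ)|\le\varrho_n$ for all $i$. As $t<1$, there are $a<a_\epsilon$ and $\gamma>0$ such that $\sigma=\omega(n^{1+\gamma})$ satisfies $\varrho_n\le2a/\sigma$.

Apply Lemma 2 to each row. The resulting joint distributions under $\beta^\circ$ and $\beta^{(j)}$ have Kullback–Leibler divergence at most $n^{-\gamma+o(1)}$. By Pinsker's inequality, every test between them has maximal error probability at least $1/2-o(1)$. This argument places no restriction on $d$, or on the design beyond $|x_{ij}|\le1$.

When $\alpha\le\alpha_c$ we have $\varrho_n=t\tau_n$, which gives the lower bound for selection. Also $\|\beta^{(j)}-\beta^\circ\|_2=h\ge\epsilon/\{K\omega(n)\}$, which gives the lower bound for estimation.

*Many hypotheses.* Let $\alpha>\alpha_c$ and $x_{ij}\in\{-1,1\}$, and take $\varrho_n=t\tau_n=ta_\epsilon/\omega(n^{1-\alpha})$. As $j$ varies, $s_i(\beta^{(j)})$ takes only the two values $s(x_i^{\mathrm T}\beta^\circ\pm h)$, which differ by at most $2\varrho_n$. Choose $a<a_\epsilon$ and $\gamma>0$ such that $\sigma=\omega(n^{1-\alpha+\gamma})$ satisfies $\varrho_n\le a/\sigma$.

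Let $f_{i,1}$ and $f_{i,-1}$ be the pair given by Lemma 2 for these two values. Under hypothesis $j$, draw $y_i$ from $f_{i,x_{ij}}$. Any two hypotheses then have divergence at most $n^{\alpha-\gamma+o(1)}$. Their supports are distinct, and the logarithm of their number is $n^{\alpha+o(1)}$. By Fano's inequality, the maximal error probability tends to one.

*Correct means.* Each marginal distribution used above has the form $(1-\epsilon)p_u+\epsilon g$, where the mixture $g$ has mean at most $\mu(u)$ by Lemma 2(a). Replace $g$ by $(1-n^{-2})g+n^{-2}p_w$, choosing $w$ to make the mean exactly $\mu(u)$. The marginals now belong to $\mathcal M_\epsilon^0(u)$. Each joint distribution has moved by at most $1/n$ in total variation, so all the lower bounds persist. ∎
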